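\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bQ}{\mathbb{Q}}
\newcommand{\bH}{\mathbb{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\cF}{\mathcal{F}}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\title{Optimal Sequential Experimentation Without Moments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A controller makes $n$ activations among $N$ bandits whose rewards are non-negative and otherwise arbitrary. The means may be infinite, so in place of regret we study the probability that her total reward falls short of a target $x$. Suppose that one bandit has law $f$. For large $N$, the smallest shortfall probability she can guarantee is the Chernoff bound on the probability that $n/N$ samples from $f$ sum to less than $x/N$. Our main result is that a single policy, which is told nothing about any of the laws, attains the exponent of this bound for every $f$ at once, as $N$ and the exponent grow. When there are several good bandits, it attains the sum of their exponents, which is again optimal. Two consequences concern infinite means. For Pareto tails of index $\alpha<1$, not knowing which bandit is best divides the total reward by a factor of order $N^{1/\alpha-1}$, and the optimal guarantee has an explicit Fr\'echet limit. For fixed $N$, the total reward of a bandit can be matched asymptotically if and only if its law obeys Feller's weak law of large numbers.
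\end{abstract}

{\bf Keywords:} Multi-armed Bandits, Infinite Mean, Chernoff Bound, Distribution-Free Policies, Sequential Allocation

\section{Introduction and Summary}

Let $\cF$ be the family of all probability laws on $[0,\infty)$. A controller faces $N\geq 2$ independent bandits. Bandit $i$ yields i.i.d.\ rewards $X^i_1,X^i_2,\ldots$ of unknown law $f_i\in\cF$, with partial sums $S^i_t$. A policy $\pi$ selects one bandit in each period, using past observations and possibly randomization. Write $T^i_\pi(n)$ for the number of activations of bandit $i$ in the first $n$ periods, and
\[
S_\pi(n)=\sum_{i=1}^N S^i_{T^i_\pi(n)}
\]
for the total reward.

Cowan and Katehakis \cite{ck} asked how bandits of infinite mean should be ranked, and what is lost by activating the wrong one. They let the controller choose a score functional, and they minimized the number of activations of bandits with sub-optimal score. This leaves open which score governs the reward she actually collects, and how much reward her ignorance costs. We answer both questions, with no assumption on the laws.

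The total reward need not have a mean, but it has a distribution. We therefore fix a target $x>0$ and consider the \emph{shortfall probability} $\bP(S_\pi(n)<x)$. The benchmark is a controller who is told that some bandit has law $f$, but not which one. The best guarantee available to her is
\begin{equation}\label{eq:value}
p_f(n,N,x)=\inf_\pi\ \sup\big\{\bP(S_\pi(n)<x):\ \{f_i\}\subset\cF,\ f_i=f\text{ for some }i\big\}.
\end{equation}
Define the Laplace exponent and the Chernoff exponent of $f$ by
\begin{equation}
\Phi_f(r)=-\ln\bE_f\big[e^{-rX}\big],\qquad \bH_f(t,y)=\sup_{r\geq0}\{t\Phi_f(r)-ry\}.
\end{equation}
Chernoff's inequality bounds the probability that $t$ samples from $f$ sum to less than $y$ by $e^{-\bH_f(t,y)}$. We first show that for many bandits this bound becomes exact, with $t=n/N$. For all $f,n,N$ and $x$,
\begin{equation}\label{eq:exact}
e^{-\bH_f(n/N+1,\,x/N)}-152\,N^{-1/3}\ \leq\ p_f(n,N,x)\ \leq\ e^{-\bH_f(n/N-1,\,x/N)}.
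\end{equation}

Our main result is that the controller need not be told anything about $f$. For every $\epsilon\in(0,1)$ there are an integer $C=C(\epsilon)$ and a policy $\pi^*$, depending only on $(n,N,x,\epsilon)$, such that for every choice of $\{f_i\}\subset\cF$,
\begin{equation}\label{eq:headline}
\bP\big(S_{\pi^*}(n+CN)<x\big)\ \leq\ C\,\min_i\,p_{f_i}(n,N,x)^{1-\epsilon}+e^{-N^{1-\epsilon}}.
\end{equation}
The comparison is made law by law, and not with the worst member of a class. The same policy and the same constant serve for nearly deterministic rewards, rewards of finite variance, rare jackpots, and laws with no finite moment of any positive order.

Section \ref{sec:opt} contains the general theory. Theorem \ref{thm:lower} gives the lower bound and Eq.~\eqref{eq:exact}. Theorem \ref{thm:main} gives the guarantee for $\pi^*$, in a form that covers several good bandits and arbitrarily small probabilities. These results single out the entropic value-at-risk as the score by which bandits should be ranked. Theorem \ref{thm:notarget} shows that the target cannot be withheld from the policy without loss, and determines the loss. Section \ref{sec:pareto} solves the case of Pareto tails with infinite mean. Section \ref{sec:stable} finds all the laws for which learning is asymptotically free.

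The problem of maximizing total reward goes back to Robbins \cite{robbins}, and the logarithmic theory to \cite{lr,bk}. Work on heavy-tailed regret assumes a moment of order greater than one; see \cite{bcl,ajk} for known moment bounds, and \cite{gmgm,gm,dn} for the cost of not knowing them. Extreme bandits \cite{cv} concern the single best reward. For that criterion Nishihara, Lopez-Paz and Bottou \cite{nlb} showed that a factor $N$ in time can be unavoidable. Closest to our criterion is the survival bandit of Riou, Honda and Sugiyama \cite{rhs}. For rewards in $\{-1,0,1\}$ and an unbounded horizon, they express Pareto-optimal ruin probabilities as products of one-bandit ruin probabilities.

Several of our tools have earlier sources. Averaging likelihood ratios over alternatives and applying convexity appears in \cite{nlb,dk}. The informed policy in Theorem \ref{thm:lower} is a likelihood ratio rule, as in \cite{karp}, and it shares losses equally among the bandits, as in \cite{rhs}. The truncated sums in $\pi^*$ are in the spirit of Catoni \cite{catoni}. Relaxing a threshold over time, so that late rejections are rare, is an idea of Grossman and Moshkovitz \cite{gro}. The index in Section \ref{sec:notarget} is related to the regularized greedy indices analyzed in \cite{zlw}. To our knowledge, no earlier policy has an optimal guarantee for each law in $\cF$.

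\section{Optimality and the Chernoff Exponent}\label{sec:opt}

For every $f\in\cF$, the function $\Phi_f$ is finite, continuous, concave and non-decreasing on $[0,\infty)$, with $\Phi_f(0)=0$. The exponent $\bH_f(t,y)\in[0,\infty]$ is non-decreasing and left-continuous in $t$, and vanishes for $t\leq0$. It is homogeneous: $\bH_f(ct,cy)=c\,\bH_f(t,y)$ for $c>0$.

Ville's inequality states that a non-negative supermartingale started at $1$ ever reaches $e^z$ with probability at most $e^{-z}$. In particular, if bandit $i$ has law $f$, then
\begin{equation}\label{eq:ville}
\bP\big(rS^i_t\geq t\Phi_f(r)-z\ \text{ for all }t\geq0\big)\geq1-e^{-z}.
\end{equation}

For $r>0$, let $g_r(dy)=e^{\Phi_f(r)-ry}f(dy)$. This tilted law has finite mean $\Phi_f'(r)$, and its Kullback-Leibler divergence from $f$ is
\[
\bI(g_r,f)=\Phi_f(r)-r\Phi_f'(r).
\]
The divergence is continuous in $r$. It lies in $[0,\Phi_f(r)]$, so it tends to $0$ as $r\downarrow0$, even when $f$ has infinite mean.

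\subsection{The Lower Bound}

The hardest place to hide $f$ is among tilted copies of itself. Let $\bQ$ be the model in which every bandit has law $g_r$. For a set $J$ of bandits, let $\bP_J$ be the model in which those in $J$ have law $f$ and the others have law $g_r$.

\begin{lemma}\label{lem:mix}
Let $\Lambda=n\Phi_f(r)-rS_\pi(n)$. For every policy, every $1\leq m\leq N$, and every non-negative function $U$ of the first $n$ periods,
\[
\max_{|J|=m}\bE_J[U]\geq\bE_\bQ\big[Ue^{-m\Lambda/N}\big].
\]
\end{lemma}
\begin{proof}
Let $\Lambda_i=T^i_\pi(n)\Phi_f(r)-rS^i_{T^i_\pi(n)}$, so that $\Lambda=\sum_i\Lambda_i$. On the first $n$ periods, $d\bP_J/d\bQ=\exp(-\sum_{i\in J}\Lambda_i)$. By Jensen's inequality, the average of this ratio over all $J$ of size $m$ is at least $e^{-m\Lambda/N}$.
\end{proof}

Under $\bQ$ the rewards collected are i.i.d.\ whatever the controller does, so the law of $\Lambda$ does not depend on $\pi$. Define $p^m_f$ as in Eq.~\eqref{eq:value}, but with at least $m$ bandits of law $f$. Thus $p^1_f=p_f$.

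\begin{theorem}\label{thm:lower}
Let $0<\epsilon\leq1/2$ and $a=150/\epsilon^2$. For all $f\in\cF$, $n\geq1$, $1\leq m\leq N$ and $x>0$,
\begin{equation}
(1-\epsilon)\exp\Big(-\frac mN\big[(1+\epsilon)\bH_f(n+a,x)+a\big]\Big)\leq p^m_f(n,N,x)\leq\exp\Big(-\frac mN\bH_f(n-N,x)\Big).
\end{equation}
\end{theorem}
\begin{proof}
The lower bound is derived from Lemma \ref{lem:mix} in the Appendix.

For the upper bound, take any $r>0$ for which $z=[(n-N)\Phi_f(r)-rx]/N$ is positive. Give a bandit that has been activated $t$ times the index $rS^i_t-t\Phi_f(r)$, and always activate a bandit of largest index. By Eq.~\eqref{eq:ville} and independence, with probability at least $1-e^{-mz}$ some index never falls below $-z$. On that event a bandit is activated only when its index is at least $-z$, so every index stays at least $-z-\Phi_f(r)$. Adding the $N$ final indices gives
\[
rS_\pi(n)\geq(n-N)\Phi_f(r)-Nz=rx.
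\]
Optimizing over $r$ completes the proof.
\end{proof}

To obtain Eq.~\eqref{eq:exact}, we may assume $152N^{-1/3}<1$. Take $m=1$ and $\epsilon=N^{-1/3}$, so that $a/N=150\epsilon<1$. With $z=\bH_f(n/N+1,x/N)$ finite, the lower bound is at least $e^{-z}(1-151\epsilon-\epsilon z)\geq e^{-z}-152\epsilon$.

There is a corresponding bound for several different laws.

\begin{proposition}\label{prop:several}
Let $m<N$, let $f_1,\ldots,f_m\in\cF$, and suppose $f_j([0,\lambda))>0$ for each $j\leq m$. For any policies $\pi_n$,
\[
\liminf_n\frac1n\ln\sup\bP\big(S_{\pi_n}(n)<n\lambda\big)\geq-\frac1{N-m}\sum_{j=1}^m\bH_{f_j}(1,\lambda),
\]
where the supremum is over the positions of these $m$ bandits and the laws of the others.
\end{proposition}
\begin{proof}
See the Appendix.
\end{proof}

\subsection{Attaining the Bound Without Knowing the Laws}

The informed policy uses a bandit for as long as its path $t\mapsto S^i_t$ stays above a certain line. The slope $\Phi_f(r)/r$ of the line depends on $f$. But for every $f$ the line passes through the same point, $(n/N-1,\,x/N)$. This suggests rotating a line about that point, and making it steeper whenever all the bandits lie below it.

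The difficulty is that a bandit may stay above the line for much longer than $n/N$ periods and then fall below it, having used up time that the others need. A convex path cannot do this: once it has crossed a line upwards, it stays above. We therefore replace each path by a lower estimate that is convex at large scales with high probability, whatever the law of the rewards.

Fix $0<\epsilon\leq1/5$ and $\zeta\geq1$, and suppose $n/N\geq1+1/\epsilon$. Put
\[
\lambda=\frac{x}{n-N},\qquad k=\Big\lfloor(1-\epsilon)\Big(\frac nN-1\Big)\Big\rfloor,\qquad Y^i_j=\frac{X^i_j}{\lambda}-1,\qquad\zeta_t=\zeta\Big(\frac tk\Big)^{1-\epsilon}.
\]
For $b>0$ let $\psi_b(y)=\min(y,b)-\min(y,b)^2/(2b)$. Define
\begin{equation}\label{eq:W}
W^i(t)=\max_{b\geq1}\Big\{\sum_{j=1}^t\psi_b(Y^i_j)-b\,\zeta_t\Big\}.
\end{equation}
This is a concave maximization in one variable. Note that $W^i(0)=0$, and that $W^i(t)\leq\sum_{j\leq t}Y^i_j$ since $\psi_b(y)\leq y$. A bandit that has been activated $t$ times is \emph{open at level $u$} if
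\[
W^i(t)\geq u\,(t-k),
\]
and \emph{closed} otherwise. Write $T^i$ for the current number of activations of bandit $i$.

\medskip
\noindent\textbf{Policy $\pi^*$ (PIVOT-$(x,\epsilon,\zeta)$):} Start at level $u=0$. In each period,
\begin{itemize}
\item[i)] if every bandit is closed, raise the level to $\displaystyle u=\min_{i:\,T^i<k}\frac{-W^i(T^i)}{k-T^i}$, and
\item[ii)] activate the lowest-numbered bandit that is open at the current level.
\end{itemize}
If step i) is needed and no bandit has $T^i<k$, the policy \emph{gives up} and plays arbitrarily from then on.
\medskip

Step i) moves to the least higher level at which some bandit is open. A closed bandit with $T^i\geq k$ never reopens.

The analysis uses two properties of the individual reward sequences. Call bandit $i$ \emph{sound} if there is a $v\geq0$ such that $W^i(t)\geq v(t-k)$ for all $t\geq0$. Call a pair of integers $(t_1,t)$, with $0\leq t_1<k<t$, an \emph{arch} of bandit $i$ if $W^i$ lies strictly above its chord over $[t_1,t]$ at every integer strictly between $t_1$ and $t$. Let $R^i$ be the supremum of $t-k$ over all arches, with $R^i=0$ if there are none.

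\begin{lemma}\label{lem:path}
If some bandit is sound and $\sum_iR^i\leq\epsilon Nk$, then $S_{\pi^*}(n)\geq x$.
\end{lemma}

\begin{lemma}\label{lem:sound}
There is a constant $C=C(\epsilon)$ such that, for every $f_i\in\cF$,
\[
\bP(\text{bandit $i$ is not sound})\leq\exp\Big(-\big[(1-2\epsilon)\bH_{f_i}(k-C\zeta,\,k\lambda)-C\zeta\big]^+\Big).
\]
\end{lemma}

\begin{lemma}\label{lem:arch}
There is a constant $C=C(\epsilon)$ such that, for $\zeta\geq C$ and every $\{f_i\}\subset\cF$,
\[
\bP\Big(\sum_iR^i>\epsilon Nk\Big)\leq\exp\big(-\zeta N^{1-\epsilon}/C\big).
\]
\end{lemma}

The three lemmas are proved in the Appendix. Together they give the main result.

\begin{theorem}\label{thm:main}
For $0<\epsilon\leq1/5$ there is a constant $C=C(\epsilon)$ with the following property. For all $\zeta\geq C$, $x>0$, $n/N\geq1+1/\epsilon$, and every choice of $\{f_i\}\subset\cF$,
\begin{equation}\label{eq:main}
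\bP\big(S_{\pi^*}(n)<x\big)\leq\exp\Big(-\sum_{i=1}^N\Big[(1-4\epsilon)\,\bH_{f_i}\Big(\frac nN-C\zeta,\ \frac xN\Big)-C\zeta\Big]^+\Big)+\exp\Big(-\frac{\zeta N^{1-\epsilon}}C\Big).
\end{equation}
\end{theorem}
\begin{proof}
By Lemma \ref{lem:path} and independence,
\[
\bP\big(S_{\pi^*}(n)<x\big)\leq\prod_i\bP(\text{bandit $i$ is not sound})+\bP\Big(\sum_iR^i>\epsilon Nk\Big).
\]
Lemma \ref{lem:arch} bounds the last term. Let $\kappa=k/(n/N-1)$. Then $\kappa\geq1-2\epsilon\geq1/2$ and $k\lambda=\kappa x/N$. With $C$ as in Lemma \ref{lem:sound}, homogeneity gives
\[
\bH_{f_i}(k-C\zeta,k\lambda)=\kappa\,\bH_{f_i}\Big(\frac nN-1-\frac{C\zeta}\kappa,\frac xN\Big)\geq(1-2\epsilon)\,\bH_{f_i}\Big(\frac nN-(2C+1)\zeta,\frac xN\Big).
\]
Now apply Lemma \ref{lem:sound}, use $(1-2\epsilon)^2\geq1-4\epsilon$, and enlarge $C$.
\end{proof}

Combining Theorems \ref{thm:lower} and \ref{thm:main} compares $\pi^*$ directly with the informed controller.

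\begin{corollary}\label{cor:oracle}
For $0<\epsilon<1$ there is a constant $C=C(\epsilon)$ with the following property. Let $\omega\geq1$, and run $\pi^*$ with target $x$, horizon $n'\geq n+C\omega N$, and suitable parameters depending only on $(\epsilon,\omega)$. Then for every $\{f_i\}\subset\cF$,
\begin{equation}\label{eq:oracle}
\bP\big(S_{\pi^*}(n')<x\big)\leq e^{C\omega}\min_i\,p_{f_i}(n,N,x)^{1-\epsilon}+e^{-\omega N^{1-\epsilon}}.
\end{equation}
\end{corollary}
\begin{proof}
Apply both theorems with $\epsilon'=\epsilon/5$, and call their constants $a$ and $C_0$. Take $\zeta=C_0\omega$, and take $C$ so large that $n'\geq n+a+C_0\zeta N$ and $n'/N\geq1+1/\epsilon'$. Fix $i$, and let $H=\bH_{f_i}((n+a)/N,x/N)$. The first term of Eq.~\eqref{eq:main} is at most $e^{C_0\zeta}e^{-(1-4\epsilon')H}$. Theorem \ref{thm:lower} gives $e^{-(1+\epsilon')H}\leq2e^ap_{f_i}(n,N,x)$. Since $(1-4\epsilon')/(1+\epsilon')\geq1-\epsilon$, the result follows on enlarging $C$.
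\end{proof}

The case $\omega=1$ is Eq.~\eqref{eq:headline}. More generally, suppose the informed controller can guarantee shortfall probability $\delta$, and take $\omega=1+N^{\epsilon-1}\ln(1/\delta)$. Then the right side of Eq.~\eqref{eq:oracle} is at most $\delta^{1-\epsilon-o(1)}$ as $N\to\infty$ and $\delta\to0$, uniformly in the laws, the horizon and the target. The number of extra activations needed is $O(N)$ if $\ln(1/\delta)\leq N^{1-\epsilon}$, and $o(N\ln(1/\delta))$ in any case.

\medskip
\noindent{\bf Remark 1.} The sum over bandits in Eq.~\eqref{eq:main} is also sharp. For $m$ copies of one law, this is Theorem \ref{thm:lower}. For fixed laws and target $n\lambda$ as in Proposition \ref{prop:several}, take $\zeta=n/N^{3/2}$. For all large $N$, Eq.~\eqref{eq:main} then gives
\[
\limsup_n\frac1n\ln\sup\bP\big(S_{\pi^*}(n)<n\lambda\big)\leq-\frac{1-5\epsilon}N\sum_{j=1}^m\bH_{f_j}(1,\lambda).
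\]
The policy is told neither the laws nor their number.

\medskip
\noindent{\bf Remark 2.} For $\eta>0$, define the score
\begin{equation}
s_\eta(f)=\sup_{r>0}\frac{\Phi_f(r)-\eta}{r}.
\end{equation}
This is the entropic value-at-risk of Ahmadi-Javid \cite{aj}, written for rewards. It is finite for every $f\in\cF$, because $\Phi_f(r)<\eta$ near $0$ and $\Phi_f(r)/r$ is non-increasing. From the definitions,
\begin{equation}\label{eq:score}
\bH_f(n/N,x/N)>\ln(1/\delta)\iff x<n\,s_\eta(f),\qquad\text{where }\ \eta=\frac{N\ln(1/\delta)}n.
\end{equation}
Thus, to the accuracy of the results above, a bandit is worth $s_\eta(f)$ per period at confidence $1-\delta$. This score ranks all bandits, including those of infinite mean.

\medskip
\noindent{\bf Remark 3.} Optimality here holds for each law of the good bandits, and in the worst case over the remaining bandits. A controller who knows that all the laws lie in a parametric family, as in \cite{ck}, can do better. For fixed $N$, taking $\omega$ proportional to $\ln(1/\delta)$ in Corollary \ref{cor:oracle} gives the informed exponent only up to a constant factor. We have not tried to make $C(\epsilon)$ small.

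\subsection{Policies Without a Target}\label{sec:notarget}

One might hope to collect $n\max_is_\eta(f_i)$ without naming a target. This is impossible, and the following simple policy achieves the best trade-off. Fix a real number $d>0$.

\medskip
\noindent\textbf{Policy $\pi_d$ (INFLATED-MEAN):}
\begin{itemize}
\item[i)] Activate every bandit $\lfloor d\rfloor+1$ times, and
\item[ii)] from then on, activate a bandit maximizing $S^i_{T^i}/(T^i-d)$.
\end{itemize}

\begin{lemma}\label{lem:pid}
If some bandit has law $f$, then for every $r>0$,
\[
\bP\Big(S_{\pi_d}(n)<(n-Nd-N)\frac{\Phi_f(r)}r\Big)\leq e^{-d\Phi_f(r)}.
\]
\end{lemma}
\begin{proof}
Let $\ell=\Phi_f(r)/r$. By Eq.~\eqref{eq:ville}, except with probability $e^{-d\Phi_f(r)}$, the bandit of law $f$ has $S_t\geq\ell(t-d)$ for all $t$. On that event, any bandit $i$ that is activated after $t$ previous activations has $S^i_t\geq\ell(t-d)$. This is trivial in step i), and follows by comparing indices in step ii). Rewards are non-negative, so $S^i_{T^i}\geq\ell(T^i-1-d)$ for every $i$. Now sum over $i$.
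\end{proof}

\begin{theorem}\label{thm:notarget}
Let $0<\delta<1/2$, $\eta=N\ln(1/\delta)/n$, and $\rho,\kappa\in(0,1]$. Consider the guarantee
\begin{equation}\label{eq:guarantee}
\bP\Big(S_\pi(n)<\kappa\,n\max_is_{\eta/\rho}(f_i)\Big)\leq\delta\qquad\text{for every }\{f_i\}\subset\cF.
\end{equation}
If $\kappa+\rho\leq1-N/n$, then $\pi_d$ with $d=\rho n/N$ satisfies it, for all $\delta$ at once. If any policy satisfies it, then
\[
\kappa+\rho\cdot\frac{N-1}N\cdot\frac{\ln((1-\delta)/\delta)}{\ln(1/\delta)}\leq1.
\]
\end{theorem}
\begin{proof}
Let $f$ attain the maximum, and let $0\leq\ell<s_{\eta/\rho}(f)$; if the score is $0$ there is nothing to prove. There is an $r$ with $\Phi_f(r)>\eta/\rho$ and $\Phi_f(r)/r>\ell$. Lemma \ref{lem:pid} gives $\bP(S_{\pi_d}(n)<\kappa n\ell)\leq e^{-d\eta/\rho}=\delta$. Letting $\ell$ increase to the score proves the first claim.

For the converse, let $\bP_0$ be the model in which bandit $1$ always pays $1$ and the others always pay $0$. The largest score is $1$, so $\bP_0(T^1_\pi(n)\geq\kappa n)\geq1-\delta$. Fix $\eta'>\eta/\rho$ and $i\geq2$. Change bandit $i$ so that it pays $0$ with probability $e^{-\eta'}$, and $M$ otherwise. Its score is a positive multiple of $M$, and so exceeds $1/\kappa$ for large $M$. In the changed model, a shortfall occurs whenever bandit $i$ shows only zeros. Hence $\delta\geq\bE_0[\exp(-\eta'T^i_\pi(n))]$. Averaging over $i\geq2$ and using convexity,
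\[
\delta\geq(1-\delta)\exp\Big(-\frac{\eta'(1-\kappa)n}{N-1}\Big).
\]
Let $\eta'\downarrow\eta/\rho$ and rearrange.
\end{proof}

As $N$, $n/N$ and $1/\delta$ grow, the achievable region is therefore $\kappa+\rho\leq1$. A policy that is given the target can have $\kappa$ and $\rho$ both close to $1$, by Theorem \ref{thm:main}.

\section{The Pareto Model with Infinite Mean}\label{sec:pareto}

Let $0<\alpha<1$, and let $f$ satisfy $\bP_f(X>y)\sim(\beta/y)^\alpha$ as $y\to\infty$. This includes the Pareto$(\alpha,\beta)$ laws that motivated \cite{ck}. The other bandits remain arbitrary. Put
\[
\sigma(t)=\beta\big(\Gamma(1-\alpha)\,t\big)^{1/\alpha}.
\]
It is classical \cite[XIII.5--6]{feller} that $\Phi_f(r)\sim\Gamma(1-\alpha)(\beta r)^\alpha$ as $r\downarrow0$. Hence
\begin{equation}\label{eq:stable}
t\,\Phi_f\big(r/\sigma(t)\big)\to r^\alpha\qquad\text{as }t\to\infty.
\end{equation}
A controller who knows which bandit has law $f$ collects, asymptotically, $\sigma(n)$ times a positive stable variable. For a controller who does not, both the scale and the limit law change.

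\begin{theorem}\label{thm:pareto}
Let $N\to\infty$ and $n/N\to\infty$. For every $y>0$,
\begin{equation}
p_f\big(n,N,\ y\,N^{1-1/\alpha}\sigma(n)\big)\ \longrightarrow\ G_\alpha(y)=\exp\Big(-(1-\alpha)(\alpha/y)^{\alpha/(1-\alpha)}\Big).
\end{equation}
The worst-case shortfall probability of $\pi_d$, with $d=(1-\alpha)n/N$, has the same limit for every $y$.
\end{theorem}
\begin{proof}
Let $t=n/N$, so that the target is $x=yN\sigma(t)$. The functions $r\mapsto(t\pm1)\Phi_f(r/\sigma(t))-ry$ are concave and vanish at $0$. By Eq.~\eqref{eq:stable} and the monotonicity of $\Phi_f$, they converge locally uniformly to $r^\alpha-ry$, which is negative for large $r$. Their suprema therefore converge:
\[
\bH_f(t\pm1,x/N)\to\sup_r\{r^\alpha-ry\}=(1-\alpha)r_y^\alpha,\qquad r_y=(\alpha/y)^{1/(1-\alpha)}.
\]
The first claim follows from Eq.~\eqref{eq:exact}.

For the second, fix $0<r<r_y$ and apply Lemma \ref{lem:pid} at $r/\sigma(t)$. The threshold there is asymptotic to $\alpha r^{\alpha-1}N\sigma(t)$, so it eventually exceeds $x$. The probability bound tends to $\exp(-(1-\alpha)r^\alpha)$. Let $r\uparrow r_y$.
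\end{proof}

Ignorance thus divides the total reward by a factor of order $N^{1/\alpha-1}$. Equivalently, it multiplies the time needed to reach a given total by a factor of order $N^{1-\alpha}$. This interpolates between the finite-mean case, where there is no first-order loss, and the factor $N$ found for extreme bandits in \cite{nlb}.

The optimal policy in Theorem \ref{thm:pareto} needs $\alpha$, but neither $\beta$ nor a target. It spends the fraction $1-\alpha$ of the whole horizon on uniform exploration. The limit $G_\alpha$ is a Fr\'echet law of index $\alpha/(1-\alpha)$, which has a finite mean exactly when $\alpha>1/2$.

\section{Relatively Stable Bandits}\label{sec:stable}

Robbins \cite{robbins} showed that with finite means, the average reward can be made to converge to the best mean. We now determine how far this extends, for a fixed number of bandits.

\subsection{When Learning Is Asymptotically Free}

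Let $S_n$ be the sum of $n$ samples from $f$. Call $f$ \emph{matchable} if there are policies $\pi_n$ such that, for every $\epsilon\in(0,1)$,
\begin{equation}\label{eq:match}
\bP\big(S_{\pi_n}(n)<(1-\epsilon)x\big)\leq\bP(S_n<x)+o(1),
\end{equation}
uniformly over $x$ and over all choices of $\{f_i\}\subset\cF$ that include $f$.

A law is \emph{relatively stable} if $S_n/\sigma_n\to1$ in probability for some constants $\sigma_n>0$. Feller's weak law states that this holds if and only if $y\,\bP_f(X>y)/\bE_f[\min(X,y)]\to0$ as $y\to\infty$; see \cite[VII.7]{feller} and \cite[Section 8.8]{bgt}. In terms of Laplace transforms, relative stability means that
\begin{equation}\label{eq:rs}
n\,\Phi_f(r/\sigma_n)\to r\qquad\text{for every }r>0.
\end{equation}

\begin{theorem}\label{thm:feller}
Fix $N\geq2$. A law $f\in\cF$ that is not concentrated at $0$ is matchable if and only if it is relatively stable.
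\end{theorem}
\begin{proof}
Suppose Eq.~\eqref{eq:rs} holds. For $0<\rho<1/2$, apply Lemma \ref{lem:pid} with $d=\rho n/N$ and $r=1/(\rho^2\sigma_n)$. Uniformly over the other bandits,
\[
\bP\big(S_{\pi_d}(n)<(1-2\rho)\sigma_n\big)\leq e^{-1/(\rho N)}+o(1).
\]
Letting $\rho=\rho_n\to0$ slowly enough gives policies with $\bP(S_{\pi_n}(n)<(1-\epsilon^2)\sigma_n)\to0$ uniformly, for every $\epsilon$. This yields Eq.~\eqref{eq:match} for $x\leq(1+\epsilon)\sigma_n$. For larger $x$, the right side of Eq.~\eqref{eq:match} tends to $1$.

Conversely, suppose $f$ is matchable. Let $r\downarrow0$ and $n=\lceil1/\Phi_f(r)\rceil$. Apply Lemma \ref{lem:mix} with $m=1$ and $U=\exp(-rS_{\pi_n}(n)/N)$. Here $Ue^{-\Lambda/N}$ is constant, so for some $J$,
\[
\bE_J[U]\geq e^{-n\Phi_f(r)/N}\to e^{-1/N}.
\]
On the other hand, $\bE[e^{-\tau S}]=\int_0^\infty\bP(S<x)\,\tau e^{-\tau x}dx$ for any $S\geq0$ and $\tau>0$. Hence Eq.~\eqref{eq:match} and the concavity of $\Phi_f$ give
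\[
\bE_J[U]\leq e^{-n\Phi_f((1-\epsilon)r/N)}+o(1)\leq e^{-(1-\epsilon)n\Phi_f(r/N)}+o(1).
\]
Since $\epsilon$ is arbitrary, $\limsup_{r\downarrow0}\Phi_f(r/N)/\Phi_f(r)\leq1/N$. The non-increasing function $L(r)=\Phi_f(r)/r$ therefore satisfies $L(r/N)/L(r)\to1$. By iteration and monotonicity, $L(cr)/L(r)\to1$ for every $c>0$. Defining $\sigma_n$ for large $n$ by $n\Phi_f(1/\sigma_n)=1$, we obtain Eq.~\eqref{eq:rs}.
\end{proof}

\subsection{Two Examples}

For relatively stable laws the loss is of lower order, and Eq.~\eqref{eq:exact} still measures it. Fix $\delta\in(0,1)$, let $N\to\infty$ and $n/N\to\infty$, and put $x_\delta=\sup\{x:p_f(n,N,x)\leq\delta\}$. By Eqs.~\eqref{eq:exact} and \eqref{eq:score},
\[
(n-N)\,s_{\eta_1}(f)\leq x_\delta\leq(n+N)\,s_{\eta_2}(f),
\]
where $\eta_1$ and $\eta_2$ are both asymptotic to $N\ln(1/\delta)/n$.

\begin{itemize}
\item[i)] If $f$ has mean $\mu$ and variance $v\in(0,\infty)$, then $\Phi_f(r)=\mu r-vr^2/2+o(r^2)$ as $r\downarrow0$. Hence $s_\eta(f)=\mu-(1+o(1))\sqrt{2v\eta}$, and
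\[
x_\delta=n\mu-(1+o(1))\sqrt{2vNn\ln(1/\delta)}.
\]
\item[ii)] For the St.~Petersburg law, $\bP(X=2^j)=2^{-j}$ for $j\geq1$, we have $\Phi_f(r)=r\log_2(1/r)+O(r)$ as $r\downarrow0$. Hence $s_\eta(f)=\log_2(1/\eta)+O(1)$, and
\[
x_\delta/n=\log_2n-\log_2N+O(1).
\]
A player who knows where the game is receives $\log_2n+O_P(1)$ per period \cite{ml}. Each missing bit of information about its location therefore costs one unit of reward per period.
\end{itemize}

\appendix
\section{Remaining Proofs}

\begin{proof}[Proof of the lower bound in Theorem \ref{thm:lower}]
We may assume that $H=\bH_f(n+a,x)$ is finite. Put $\gamma=(\epsilon H+a)/4$ and $h=H+\gamma$.

\emph{Case 1: $n\,\bI(g_r,f)=h$ for some $r>0$.} Write $\Phi=\Phi_f(r)$. Under $\bQ$, the variable $\Lambda$ is a sum of $n$ independent copies of $V=\Phi-rX$, where $X$ has law $g_r$. We have $V\leq\Phi$, $\bE[e^{-V}]=1$ and $\bE[V]=h/n$. For every real $v$,
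\[
v^2\leq(2+v^+)(e^{-v}-1+v).
\]
For $v\leq0$ this follows from Taylor's formula, and for $v\geq0$ it is the standard inequality $(2+v)e^{-v}\geq2-v$. Taking expectations gives $\mathrm{Var}_\bQ(\Lambda)\leq(2+\Phi)h$.

Let $A=\{\Lambda>H-a\Phi\}$. On $A$, we have $rS_\pi(n)<(n+a)\Phi-H\leq rx$, so a shortfall occurs. Since $h/\gamma\leq1+4/\epsilon\leq4.5/\epsilon$ and $\gamma\geq a/4$, Chebyshev's inequality gives
\[
\bQ(A^c)\leq\frac{(2+\Phi)h}{(\gamma+a\Phi)^2}\leq\frac h\gamma\Big(\frac2\gamma+\frac1{4a}\Big)\leq\frac{4.5}\epsilon\cdot\frac{8.25}a\leq\frac\epsilon4.
\]
Also $\bE_\bQ[\Lambda^+]=h+\bE_\bQ[\Lambda^-]\leq h+\bE_\bQ[e^{-\Lambda}]=h+1$. Hence
\[
\bE_\bQ[\Lambda\mid A]\leq\frac{h+1}{1-\epsilon/4}\leq(1+\epsilon)H+a.
\]
By Lemma \ref{lem:mix} and Jensen's inequality, some $J$ of size $m$ satisfies
\[
\bP_J(A)\geq\bQ(A)\exp\Big(-\frac mN\bE_\bQ[\Lambda\mid A]\Big),
\]
which gives the claim.

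\emph{Case 2: there is no such $r$.} By continuity, $n\,\bI(g_r,f)<h$ for all $r$. Let $x_0$ be the least point of the support of $f$. As $r\to\infty$, $g_r$ converges weakly to the point mass at $x_0$. By lower semicontinuity of the divergence, $q=f(\{x_0\})\geq e^{-h/n}$. Since $\Phi_f(r)\geq rx_0$ and $H<\infty$, we have $(n+a)x_0\leq x$. As $x>0$, it follows that $nx_0<x$.

Give the bandits in $J$ the law $f$, and let the others always pay $x_0$. The probability that all $n$ rewards equal $x_0$ is $\bE_0[q^{\sum_{i\in J}T^i_\pi(n)}]$, where $\bE_0$ refers to the model in which every bandit pays $x_0$. By convexity, its average over $|J|=m$ is at least $q^{mn/N}\geq e^{-mh/N}$. This suffices, since $h\leq(1+\epsilon)H+a$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:several}]
Fix $\epsilon>0$, and let $K_j=\bH_{f_j}(1,\lambda)+\epsilon$. Each $f_j$ has a tilt $g^j$ with mean less than $\lambda$ and $\bI(g^j,f_j)\leq K_j<\infty$. Indeed, if $f_j$ has mean at most $\lambda$, any sufficiently small $r$ works. Otherwise there is an $r_0>0$ with $\Phi_{f_j}'(r_0)=\lambda$. The divergence at $r_0$ equals $\bH_{f_j}(1,\lambda)$, and we take $r$ slightly larger than $r_0$.

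Divide the bandits into $m$ groups, of sizes $N_j\geq(N-m)K_j/\sum_lK_l$. Let $\bQ$ be the model in which all of group $j$ has law $g^j$. Let $\bar\bP$ be the mixture in which one member of each group $j$, chosen uniformly and independently, has law $f_j$ instead. Let $\Lambda_j$ be the sum of $\ln(dg^j/df_j)$ over the rewards collected from group $j$. As in Lemma \ref{lem:mix},
\[
d\bar\bP/d\bQ\geq\exp\Big(-\sum_j\Lambda_j/N_j\Big).
\]
Under $\bQ$, each bandit has a finite mean $\mu_i<\lambda$, and $\max_{t\leq n}|S^i_t-t\mu_i|=o(n)$ almost surely. The log-likelihood ratios are affine in the rewards. So with $\bQ$-probability tending to one, $S_{\pi_n}(n)<n\lambda$ and
\[
\sum_j\frac{\Lambda_j}{N_j}\leq n\max_j\frac{K_j}{N_j}+\epsilon n\leq\frac n{N-m}\sum_lK_l+\epsilon n.
\]
This bounds the shortfall probability under $\bar\bP$ from below, and hence under one of its components. Let $\epsilon\downarrow0$.
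\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:path}]
Let $v$ be the constant of a sound bandit. Suppose the current level is $u\leq v$ and every bandit is closed. If the sound bandit has been activated $t$ times, then $v(t-k)\leq W(t)<u(t-k)$, which forces $t<k$. So the policy does not give up, and the new level is at most $v$. By induction, it never gives up.

Now let $u$ be the level at the $n$th activation. We claim that for every bandit $i$, with $T=T^i_{\pi^*}(n)$,
\begin{equation}\label{eq:claim}
\sum_{j\leq T}Y^i_j\geq u\,(T-1-k-R^i)-1.
\end{equation}
This is clear if $T=0$. Otherwise let $u_i\in[0,u]$ be the level at the last activation of $i$. The bandit was then open, and $Y^i_T\geq-1$, so
\[
\sum_{j\leq T}Y^i_j\geq W^i(T-1)-1\geq u_i\,(T-1-k)-1.
\]
This gives Eq.~\eqref{eq:claim} if $u_i=u$ or $T\leq k+1$. In the remaining case, $u_i<u$ and $T>k+1$, it suffices to show that $R^i\geq T-k$.

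Let $t_1<T$ be the number of activations of bandit $i$ at the moment when the level $u_i$ was set. We compare $W^i$ with the line $t\mapsto u_i(t-k)$.
\begin{itemize}
\item We have $t_1<k$ and $W^i(t_1)\leq u_i(t_1-k)$. If $u_i=0$, this holds because $t_1=0$. If $u_i>0$, the bandit was closed at the previous level and open at level $u_i$, so $t_1<k$. The inequality then follows from the minimum in step i).
\item For $t_1\leq t<T$, we have $W^i(t)\geq u_i(t-k)$, because the bandit was activated at level $u_i$ at each of these counts.
\item We have $W^i(T)<u_i(T-k)$, because the level was later raised from $u_i$.
\end{itemize}
Hence $(t_1,T)$ is an arch, and $R^i\geq T-k$. This proves Eq.~\eqref{eq:claim}.

By the choice of $k$, $n-N(k+1)\geq\epsilon(n-N)\geq\epsilon Nk$. Summing Eq.~\eqref{eq:claim} over $i$,
\[
\frac{S_{\pi^*}(n)}\lambda-n\geq u\Big(n-N(k+1)-\sum_iR^i\Big)-N\geq-N.
\]
Thus $S_{\pi^*}(n)\geq\lambda(n-N)=x$.
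\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:sound}]
Rescale the rewards so that $\lambda=1$, and drop the index $i$. Fix $r>0$, and write $\Phi=\Phi_f(r)$, $h=\Phi-r$ and $\theta=1-\epsilon$. Then $\bE[e^{-(rY-h)}]=1$. Only values of $r$ with $h>0$ can contribute to the claimed exponent, so assume $h>0$.

The function $D(w)=\ln(\epsilon e^{\theta w}+\theta e^{-\epsilon w})$ has $D(0)=D'(0)=0$ and $D''>0$. Hence there is a constant $c=c(\epsilon)\in(0,1]$ with $D(w)\geq c\min(w^2,|w|)$ for all $w$. Put
\[
C_1=\frac4{c\epsilon},\qquad B=C_1(1+\Phi),\qquad b=\frac Br\geq1.
\]
We claim that for all $v\geq-r$, with $w=v-h$,
\begin{equation}\label{eq:pointwise}
\theta\,\psi_B(v)\ \geq\ (1-2\epsilon)h-\ln\big(\epsilon+\theta e^{-w}\big)\ =\ \theta v-\epsilon h-D(w).
\end{equation}
Note that $w\geq-\Phi\geq-cB$, so there are two cases. If $|w|\leq cB$, then $w^2/B\leq D(w)$, because $cB\geq1$. Also $h^2/B\leq\epsilon h$. Therefore
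\[
\theta\,\psi_B(v)\geq\theta v-\frac{v^2}{2B}\geq\theta v-\frac{h^2+w^2}B\geq\theta v-\epsilon h-D(w).
\]
If $w>cB$, then since $\psi_B$ is non-decreasing,
\[
\theta\,\psi_B(v)\geq\theta\,\psi_B(cB)\geq\frac{cB}4=\frac{1+\Phi}\epsilon\geq h+\ln\frac1\epsilon,
\]
which is at least the middle expression in Eq.~\eqref{eq:pointwise}. This proves the claim.

Since $r\psi_b(Y)=\psi_B(rY)$, Eq.~\eqref{eq:pointwise} gives $\bE[e^{-\theta r\psi_b(Y)}]\leq e^{-(1-2\epsilon)h}$. Let
\[
z=(1-2\epsilon)hk-2B\zeta,
\]
and suppose $z>0$. By Ville's inequality, with probability at least $1-e^{-z}$,
\[
\theta r\sum_{j\leq t}\psi_b(Y_j)\geq(1-2\epsilon)ht-z\qquad\text{for all }t.
\]
Use this $b$ in Eq.~\eqref{eq:W}, together with $\zeta_t\leq\zeta(1+t/k)$. On the same event, for all $t$,
\[
\theta r\,W(t)\geq(1-2\epsilon)ht-z-B\zeta\Big(1+\frac tk\Big)=\frac{z+B\zeta}k\,(t-k),
\]
so the bandit is sound. Finally, since $1-2\epsilon\geq1/2$,
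\[
z\geq(1-2\epsilon)\big[(k-4C_1\zeta)\Phi-rk\big]-2C_1\zeta.
\]
Optimizing over $r$ proves the lemma, with $C=4C_1$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:arch}]
We first consider one bandit, and drop the index $i$. For an integer $s\geq1$, let $E_s$ be the event that there is an arch $(t_1,t)$ with
\[
t\geq(1+\epsilon/2)k\qquad\text{and}\qquad2^{s-1}k<t\leq2^sk.
\]
Put $M=2^sk$ and $Z=Z_s=\zeta_M=\zeta\,2^{(1-\epsilon)s}$. Steps 1 and 2 show that there is a constant $c=c(\epsilon)>0$ such that, for all $\zeta\geq C(\epsilon)$,
\begin{equation}\label{eq:Es}
\bP(E_s)\leq e^{-cZ_s}.
\end{equation}

For $y\geq-1$ and $b\geq1$, let $q_b(y)=\min(y,b)^2/b^2\in[0,1]$. As a function of $b$, it is continuous and non-increasing, with limit $0$. Moreover,
\begin{equation}\label{eq:q}
\frac{\partial\psi_b}{\partial b}=\frac{q_b}2,\qquad\Big(\frac{\psi_b}b\Big)^2\leq\frac94\,q_b.
\end{equation}
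For a bounded function $\varphi$, write
\[
\Delta(\varphi)=\max_{j\leq M}\Big|\sum_{l\leq j}\big(\varphi(Y_l)-\bE[\varphi(Y)]\big)\Big|.
\]

\emph{Step 1: an arch forces a large deviation.} Let $(t_1,t)$ be an arch as in $E_s$, and let $t_2=\lceil(t_1+t)/2\rceil$. Since $t-t_1\geq2$, we have $t_2=wt+(1-w)t_1$ with $w\in[1/2,2/3]$. Also $t_2>M/4$, and $t-t_1\geq t-k\geq\epsilon M/6$. On $(0,M]$, the second derivative of $j\mapsto\zeta_j$ is at most $-\epsilon(1-\epsilon)Z/M^2$. Hence, with $\gamma=\epsilon^3/1000$,
\[
\zeta_{t_2}-w\zeta_t-(1-w)\zeta_{t_1}\geq\tfrac12\,\epsilon(1-\epsilon)\,w(1-w)\,(\epsilon/6)^2Z\geq2\gamma Z.
\]
Let $b$ attain the maximum in $W(t_2)$, and use the same $b$ to bound $W(t_1)$ and $W(t)$ from below. The terms in $\bE[\psi_b(Y)]$ cancel, leaving
\[
0<W(t_2)-wW(t)-(1-w)W(t_1)\leq2\Delta(\psi_b)-2\gamma Zb.
\]
The right derivative in $b$ at the maximizer is non-positive, so Eq.~\eqref{eq:q} gives $\sum_{l\leq t_2}q_b(Y_l)\leq2\zeta_{t_2}\leq2Z$. Thus on $E_s$ there is a $b\geq1$ with
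\begin{equation}\label{eq:bad}
\sum_{l\leq\lceil M/4\rceil}q_b(Y_l)\leq2Z\qquad\text{and}\qquad\Delta(\psi_b)>\gamma Zb.
\end{equation}

\emph{Step 2: a bound that is uniform in $b$ and in the law.} Let $Q(b)=M\,\bE[q_b(Y)]$. It is continuous and non-increasing, with limit $0$. Let $b_0$ be the least $b\geq1$ with $Q(b)\leq16Z$. Choose points $b_0<b_1<\cdots<b_L=\infty$, with $L\leq16/\gamma+1$, such that $Q$ falls by at most $\gamma Z$ between consecutive points. Here $q_\infty=0$. Consider the following events:
\begin{itemize}
\item[a)] either $b_0=1$, or $\sum_{l\leq\lceil M/4\rceil}q_{b_0}(Y_l)>2Z$;
\item[b)] $\Delta(\psi_{b_0}/b_0)\leq\gamma Z$;
\item[c)] $\Delta(q_{b_j})\leq\gamma Z$ for $0\leq j<L$.
\end{itemize}
If $b_0>1$, then $Q(b_0)=16Z$, and the sum in a) has mean at least $4Z$. By the multiplicative Chernoff bound, a) fails with probability at most $e^{-Z/2}$.

For b) and c) we use the maximal form of Bernstein's inequality \cite{freedman}. For independent centered variables bounded in absolute value by $3$, with total variance at most $v$, some partial sum exceeds $y$ in absolute value with probability at most $2\exp(-y^2/(2v+2y))$. By Eq.~\eqref{eq:q} we may take $v=36Z$ in every case. Hence a), b) and c) all hold, except with probability at most
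\[
e^{-Z/2}+2(L+1)e^{-\gamma^2Z/74}.
\]

Suppose they hold. By a) and monotonicity, any $b$ satisfying the first condition in Eq.~\eqref{eq:bad} has $b\geq b_0$. By c), monotonicity and the choice of the points $b_j$, we have $\Delta(q_{b'})\leq2\gamma Z$ for every $b'\geq b_0$. Since $\psi_b=\psi_{b_0}+\frac12\int_{b_0}^bq_{b'}\,db'$, it follows from b) that
\[
\Delta(\psi_b)\leq\gamma Zb_0+\gamma Z(b-b_0)=\gamma Zb.
\]
So Eq.~\eqref{eq:bad} cannot hold. As $Z\geq\zeta$, and $\gamma$ and the bound on $L$ depend only on $\epsilon$, this proves Eq.~\eqref{eq:Es}.

\emph{Step 3: summing over the bandits.} Let $\xi_i=\sup\{2^s:E_s\text{ occurs for bandit }i\}$, with $\xi_i=0$ if none occurs. The $\xi_i$ are independent, and $R^i\leq\epsilon k/2+k\xi_i$. Put $y=\epsilon N/2$. If $\sum_iR^i>\epsilon Nk$, then $\sum_i\xi_i>y$, and hence $\sum_i\min(\xi_i,y)\geq y$.

Let $\tau=c\zeta y^{-\epsilon}/2$. Since $\min(2^s,y)\leq2^{(1-\epsilon)s}y^\epsilon$, we have $\tau\min(2^s,y)\leq cZ_s/2$. Using $e^w-1\leq we^w$ and Eq.~\eqref{eq:Es},
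\[
\bE\big[e^{\tau\min(\xi_i,y)}\big]\leq1+\tau\sum_{s\geq1}2^se^{-cZ_s/2}\leq1+\frac{\tau\epsilon}4,
\]
once $\zeta$ exceeds a constant depending only on $\epsilon$. By Markov's inequality,
\[
\bP\Big(\sum_iR^i>\epsilon Nk\Big)\leq\exp\Big(-\tau y+\frac{N\tau\epsilon}4\Big)=\exp\Big(-\frac c4\,\zeta\Big(\frac{\epsilon N}2\Big)^{1-\epsilon}\Big),
\]
which is the required bound.
\end{proof}

\end{document}
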